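# GUARD-ZONE LEARNING FROM MISLABELED SAMPLES: THE EXACT LIMIT OF THRESHOLD SELECTION FOR SPHERICAL ZONES

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much the choice of threshold can do for the Generalized Guard-zone Algorithm (GGA) with spherical zones and gains $1/n$. The class has $N$ features and dispersion matrix at most $\sigma^2I$. A fraction at most $\varepsilon<1/2$ of its training samples comes from other classes, which have finite second moments. The smallest limiting squared error that can be guaranteed with probability one is exactly $\sigma^2b$, where $b>0$ solves
$$(1-\varepsilon)^2b^2=\varepsilon^2(1+b)(N+b).$$
The lower bound holds for all adaptive thresholds, even those chosen with knowledge of the distributions. It is attained by a random threshold that uses only $N$, $\varepsilon$ and $\sigma$. When $N\ge10$ and $\varepsilon/(1-\varepsilon)<(N-9)/(3N-3)$, it is also attained without knowing $\sigma$. Among rules that never stop learning, $\sigma^2b$ is the least worst-case limiting mean squared error, up to a factor $1-O(\varepsilon)$. The same construction gives lower bounds for ellipsoidal zones of bounded axis ratio, and a finite-sample bound that also covers adaptive clipping.

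GGA  Learning  Mislabeled samples  Minimax threshold

## 1. INTRODUCTION

The GGA of Pathak and Pal,$^{(1)}$ which extends an algorithm of Chien,$^{(2)}$ updates an estimate only when the new training sample lies within a distance $\lambda_n$ of the current mean. Pal (Pathak) and Pal$^{(3)}$ proposed selecting $\lambda_n$ automatically from percentage points of the beta distribution. That work and a companion paper$^{(4)}$ compare the GGA with the algorithm that discards nothing. They leave open how well the best possible threshold performs.

Later work gives partial information. If the dispersion is at most $\sigma^2I$ and the fraction $\varepsilon$ of wrong samples is small, suitable estimators have limiting squared error $O(\sigma^2\varepsilon)$ in every dimension.$^{(5,6)}$ The geometric median, a distance-based estimator, can have squared error of order $\sigma^2\varepsilon^2N$.$^{(7)}$ Chen and Cherapanamjeri$^{(8)}$ proved lower bounds of order $\varepsilon N$ for affine-equivariant estimators. These do not apply to spherical zones.

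The closest upper bound for recursive methods is that of Das *et al.*,$^{(9)}$ who build on Catoni and Giulini.$^{(10)}$ For correctly labeled samples with dispersion $\Sigma$, clipping the increments gives, with probability $1-\delta$, a squared error of order
$$\frac{\operatorname{tr}\Sigma+\sqrt{\|\Sigma\|\operatorname{tr}\Sigma}\,\log(\delta^{-1}\log n)}{n},\tag{1}$$
apart from a term due to the starting point. Recent lower bounds for clipping treat a fixed clipping level$^{(11)}$ or the cost of an unknown horizon.$^{(12)}$ We know of no earlier sharp dependence on the dimension that holds for all adaptive thresholds.

The present work finds, for spherical zones and classes of bounded dispersion, the least limiting error that can be guaranteed almost surely. Its square is about $\sigma^2\varepsilon\sqrt N$ when $\varepsilon\sqrt N$ is small. We also show that, for gains $O(1/n)$ and a stated range of $\delta$, adaptive thresholds can reduce the coefficient of $\log(1/\delta)$ in (1) by at most a logarithmic factor. A constant threshold achieves this reduction if the starting point is within $\sigma$ of the mean.

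Several ingredients are borrowed. The clipping function and the form of our scale equation are Huber's,$^{(13)}$ and random rejection thresholds are used in Ref. (5). Placing wrong samples just inside the rejection radius is a standard device, and lower bounds built on rare atoms occur in Ref. (14). The new step is a configuration that traps the estimate near an orthant, however the threshold is varied.

## 2. THE GGA AND ITS THRESHOLD RULES

Let $X_1,X_2,\ldots\in\mathbb R^N$ be the samples carrying a given label. Starting from a fixed point $\hat\mu_0$, put
$$Z_n=X_n-\hat\mu_{n-1},\qquad W_n=w_n\big(\sqrt{Z_n'B_nZ_n}\big),\qquad \hat\mu_n=\hat\mu_{n-1}+a_nW_nZ_n.\tag{2}$$
Here

- $a_n$ is a deterministic gain with $0\le a_n\le\min(1,A/n)$, for a constant $A\ge1$;
- $B_n$ is a symmetric positive definite matrix;
- $w_n:[0,\infty)\to[0,1]$ is non-increasing.

The GGA for the mean has $w_n(x)=\mathbf 1\{x\le\lambda_n\}$. Its usual start $\hat\mu_1=X_1$ is the case $a_1=1$, $w_1\equiv1$. Clipping corresponds to $w_n(x)=\min(1,\lambda_n/x)$.

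A *rule* is any measurable way of choosing $w_n$ and $B_n$ before $X_n$ is seen. It may use all earlier samples, including discarded ones, and independent random numbers. In the lower bounds it may also know the true distributions. We write $\mathcal F_{n-1}$ for the information available once this choice is made.

A rule has *axis ratio at most* $\kappa\ge1$ if every $B_n$ has condition number at most $\kappa^2$. It is *spherical* if $\kappa=1$. It is *persistent* if $\sum_n a_nW_n=\infty$ almost surely for all distributions allowed in Section 3, so that it never stops learning.

Inequalities between vectors, and the positive part $x^+$, are understood coordinatewise. We shall use the following result.

**Robbins–Siegmund theorem.**$^{(15)}$ Let $V_n,\alpha_n,\beta_n,\zeta_n$ be non-negative adapted sequences with
$$E(V_{n+1}\mid\mathcal F_n)\le(1+\alpha_n)V_n+\beta_n-\zeta_n.$$
If $\sum\alpha_n$ and $\sum\beta_n$ are almost surely finite, then almost surely $V_n$ has a finite limit and $\sum\zeta_n<\infty$.

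## 3. MODEL FOR THE TRAINING SAMPLES

In Chittineni's model of mislabeling,$^{(16)}$ used in Ref. (3), the samples with a given label follow a mixture of the class distributions. Let $P$ be the distribution of the correct class, and collect the other classes into $H$. We assume that:

(A1) The $X_n$ are independent, with distribution $Q=(1-\varepsilon)P+\varepsilon H$, where $0\le\varepsilon<1/2$.

(A2) $P$ has mean $\mu$ and dispersion matrix $\Sigma$, with $\Sigma\preceq\sigma^2I$ and $\operatorname{tr}\Sigma\le r\sigma^2$, where $1\le r\le N$.

(A3) $H$ has finite second moments.

For $r=N$ the trace condition is automatic. Since part of $P$ may be absorbed into $H$, the number $\varepsilon$ need only be an upper bound on the mislabeling rate. Unlike Ref. (3), we assume neither densities nor a parametric family.

The function
$$g(\beta)=\frac{\beta}{\sqrt{(1+\beta)(r+\beta)}}$$
increases strictly from $0$ to $1$ on $(0,\infty)$. Its inverse is
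$$b(x)=\frac{x^2(r+1)+x\sqrt{x^2(r-1)^2+4r}}{2(1-x^2)}.\tag{3}$$
Note that $b(x)\ge x\sqrt r$. We put
$$\gamma=\frac{\varepsilon}{1-\varepsilon},\qquad \tilde\gamma=\frac{\gamma}{1+4\gamma}.$$

## 4. LIMITS ON THE PERFORMANCE OF EVERY RULE

By translation, take $\hat\mu_0=0$ throughout this section. We construct a class whose mean is produced by remote samples. Any zone that admits one of them will also admit nearer samples that cancel their effect.

Fix a vector $d\le0$ and numbers $R,s>0$ with
$$\kappa(\|d\|+s)\le R-s.\tag{4}$$
Define an inner box and an outer region by
$$\mathcal I=\{x:d\le x\le0\},\qquad \mathcal O=\{x\ge0:\|x\|\ge R\}.$$
Let $M$ be a matrix with non-negative entries such that $\|(Mx)^+\|\ge\|x^+\|/s$ for all $x\in\mathbb R^N$. Put
$$V_n=\min\{1,\|(M\hat\mu_n)^+\|^2\},\qquad \bar W_n=E(W_n\mid\mathcal F_{n-1}).$$
The next two lemmas are proved in the Appendix.

**Lemma 4.1.** *Suppose that the samples are independent and lie in $\mathcal I\cup\mathcal O$, and that the rule has axis ratio at most $\kappa$. If $a_n\le1/2$ and $EX_n\le0$, then*
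$$E(V_n\mid\mathcal F_{n-1})\le V_{n-1}-a_n\bar W_nV_{n-1}\mathbf 1\{V_{n-1}<1\}+a_n^2E\|MX_n\|^2.\tag{5}$$

**Lemma 4.2.** *Let $u=(1,\ldots,1)'/\sqrt N$. For each $\beta>0$ there is a distribution $P_\beta$ with mean $\sqrt\beta\,u$ that satisfies (A2) with $\sigma=1$. It gives mass $1/(1+\beta)$ to the origin, and the rest to non-negative vectors of length*
$$R_\beta=\sqrt\beta/g(\beta).$$
*If $r=N$, its dispersion matrix is $I$.*

### *The limiting error*

**Theorem 4.1.** *Let $0<\varepsilon<1/2$, and let the gains be as in Section 2.*

*(i) For every $0<\beta_0<b(\gamma/\kappa)$ there are $P,H$ satisfying (A2) and (A3), and a number $\delta_0>0$, such that every rule of axis ratio at most $\kappa$ has*
$$\Pr\{\|\hat\mu_n-\mu\|^2>\sigma^2\beta_0\ \text{for all }n\}\ge\delta_0.$$

*(ii) There are $P,H$ satisfying (A2) and (A3) such that every persistent rule of axis ratio at most $\kappa$ has*
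$$\liminf_n\|\hat\mu_n-\mu\|^2\ge\sigma^2b(\tilde\gamma/\kappa)\quad\text{almost surely}.$$
*The same bound holds for $\liminf_nE\|\hat\mu_n-\mu\|^2$.*

*Proof.* By scaling, let $\sigma=1$. Take $P=P_\beta$ and let $H$ be the point mass at $d=-\mu/\gamma$. Then $EX_n=0$ and $\|d\|=\sqrt\beta/\gamma$. Use $R=R_\beta$ and $M=I/s$. Since $\mu\ge0$,
$$\|x-\mu\|\ge\|x^+-\mu\|\ge\big|\,\|x^+\|-\sqrt\beta\,\big|\quad\text{for all }x.\tag{6}$$

(i) Choose $\beta_0<\beta<b(\gamma/\kappa)$. Then $g(\beta)<\gamma/\kappa$, which says that $R>\kappa\|d\|$. Hence (4) holds for some $0<s\le\sqrt\beta-\sqrt{\beta_0}$.

Let $C=E\|MX_1\|^2$, and choose an integer $t_0\ge\max(2A,\,2A^2C)$. With probability at least $(1+\beta)^{-t_0}$, the first $t_0$ samples all lie in $\mathcal I$. On this event $V_n=0$ for $n\le t_0$. By (5),
$$V_n+C\sum_{j>n}a_j^2,\qquad n\ge t_0,$$
is then a non-negative supermartingale starting from at most $CA^2/t_0\le1/2$. The maximal inequality shows that, with conditional probability at least $1/2$, we have $V_n<1$ for all $n$.

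This means that $\|\hat\mu_n^+\|<s$ for all $n$. By (6), the assertion holds with $\delta_0=\frac12(1+\beta)^{-t_0}$.

(ii) Take $\beta=b(\tilde\gamma/\kappa)$ and $s=2\sqrt\beta$. Then $R=\kappa\sqrt\beta\,(\gamma^{-1}+4)$, so (4) holds. By (5) and the Robbins–Siegmund theorem, almost surely $V_n$ converges and
$$\sum_na_n\bar W_nV_{n-1}\mathbf 1\{V_{n-1}<1\}<\infty.$$
Persistence and the conditional Borel–Cantelli lemma for bounded non-negative variables give $\sum a_n\bar W_n=\infty$. The limit of $V_n$ is therefore $0$ or $1$.

Thus either $\|\hat\mu_n^+\|\to0$ or $\liminf\|\hat\mu_n^+\|\ge2\sqrt\beta$. In both cases (6) gives $\liminf\|\hat\mu_n-\mu\|^2\ge\beta$. Fatou's lemma gives the bound on the expectation. ∎

### *The error after $n$ samples*

Even without mislabeling, rare genuine samples can play the part of the wrong ones.

**Theorem 4.2.** *Let $\varepsilon=0$, $K=\sqrt r/\kappa$ and $L=\log(1/\delta)$. Let the gains be as in Section 2, and suppose that*
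$$K\ge8,\qquad 125A^2K\le L\le n/\sqrt r.$$
*Then there is a $P$ satisfying (A2), with $\|\hat\mu_0-\mu\|\le\sigma$, such that every rule of axis ratio at most $\kappa$ has*
$$\Pr\Big\{\|\hat\mu_n-\mu\|^2>\frac{\sigma^2KL}{216\,n\log K}\Big\}>\delta.$$

*Proof.* By scaling, let $\sigma^2=3$. Put
$$\beta=\frac{KL}{8n\log K},\quad T=\frac K{2\sqrt\beta},\quad d=-Tu,\quad q_0=\frac{4\beta}{K^2},\quad q=\frac{2\beta}K.$$
The hypotheses give $\beta\le\beta\kappa\le1$. Let $P$ give mass $q_0$ to $d$ and otherwise follow $P_\beta$. Define $P^*$ in the same way with $q$ in place of $q_0$.

Since $q_0T^2=1$, the second-moment matrix of $P$ is at most $3I$ and has trace at most $3r$. So (A2) holds. The mean $\mu$ of $P$ is a multiple of $u$, and
$$u'\mu=(1-q_0-2/K)\sqrt\beta\in\big[\tfrac23\sqrt\beta,\ \sqrt\beta\big].\tag{7}$$
Since $qT=\sqrt\beta$, the mean of $P^*$ is non-positive.

Take $s=T/2$ and $R=R_\beta\ge\sqrt{r/\beta}=2\kappa T$, so that (4) holds. Let $M$ be $I/s$ with the extra row $3u'/\sqrt\beta$. Under $P^*$,
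$$E\|X\|^2\le r+1+K/2\le2r,\qquad E(u'X)^2\le2+K/2\le K.$$
Therefore
$$E\|MX\|^2\le32\beta\kappa^2+9K/\beta\le13K/\beta.$$

Let $t_0=\lceil26A^2K/\beta\rceil$. Let $\Pr^*$ be the law under which the first $\min(t_0,n)$ samples equal $0$ and the others are drawn independently from $P^*$. The rule and its random numbers are unchanged. Summing (5) over $t_0<t\le n$ gives
$$E^*V_n\le\frac{13K}{\beta}\cdot\frac{A^2}{t_0}\le\frac12.$$
Hence the event $F=\{u'\hat\mu_n<\sqrt\beta/3\}$, which contains $\{V_n<1\}$, has $\Pr^*(F)\ge1/2$.

We now bound the Kullback–Leibler divergence of $\Pr^*$ from the true law. Each initial sample contributes
$$-\log P\{0\}\le\beta+2q_0\le9\beta/8.$$
Each later sample contributes at most $q\log(q/q_0)\le q\log K$. As $t_0\le27A^2K/\beta$, the total is at most $31A^2K+L/4$.

By the data-processing inequality, the divergence is at least $\Pr^*(F)\log(1/\Pr(F))-\log2$. Hence
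$$\log(1/\Pr(F))\le62A^2K+L/2+2\log2<L.$$
On $F$, (7) shows that the squared error exceeds $\beta/9$, which is the stated bound. ∎

*Remarks*

(1) For $r=N$, the class in Theorem 4.1 has $\Sigma=\sigma^2I$. The bound for $\kappa=1$ therefore applies even if the algorithm is given the true Mahalanobis distance.

(2) Since $b(\gamma/\kappa)\ge\gamma\sqrt r/\kappa$, a rule can guarantee the dimension-free error $O(\sigma^2\varepsilon)$ of Refs (5) and (6) almost surely only if it uses axis ratios of order at least $\sqrt r$.

## 5. OPTIMAL CHOICES OF $\lambda_n$

From now on $B_n=I$ and $W_n=\mathbf 1\{\|Z_n\|\le\lambda_n\}$. We write $\Delta_n=\hat\mu_n-\mu$. In all proofs we scale so that $\sigma=1$.

### *Attaining the limiting error*

Let $0<\varepsilon<1/2$, $a_n=1/n$ and $\hat\mu_1=X_1$, and abbreviate $b=b(\gamma)$. Let $U_2,U_3,\ldots$ be independent uniform variables on $(0,1)$, independent of the samples. Let $\mathcal G_{n-1}$ be generated by the $X_j$ and $U_j$ with $j<n$.

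Write $\Delta_{n-1}=\rho v$, with $\rho\ge0$ and $\|v\|=1$. The outward drift is
$$f_n=E(W_n\,v'Z_n\mid\mathcal G_{n-1}).$$
For $Z=X-\hat\mu_{n-1}$, with $\hat\mu_{n-1}$ held fixed and $\sigma=1$, (A2) gives
$$E_Pv'Z=-\rho,\qquad E_P(v'Z)^2\le1+\rho^2,\qquad E_P\|Z\|^2\le r+\rho^2.\tag{8}$$
The following lemma is also proved in the Appendix.

**Lemma 5.1.** *Suppose that for each $\rho_1>\sqrt b$ there is an $m>0$ such that, almost surely for all large $n$,*
$$\|\Delta_{n-1}\|\ge\rho_1\quad\text{implies}\quad f_n\le-m.$$
*Then $\limsup\|\Delta_n\|^2\le b$ almost surely. If the implication holds for all $n\ge2$, then also $\limsup E\|\Delta_n\|^2\le b$.*

**Theorem 5.1.** *Assume (A1)–(A3) with $\varepsilon>0$. Run the spherical GGA with $a_n=1/n$, $\hat\mu_1=X_1$ and*
$$\lambda_n=\frac c{U_n},\qquad c=\frac{\sigma\sqrt b}{2\gamma}.\tag{9}$$
*This rule is persistent, and*
$$\limsup_n\|\Delta_n\|^2\le\sigma^2b\ \text{ almost surely},\qquad\limsup_nE\|\Delta_n\|^2\le\sigma^2b.$$

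*Proof.* A sample with $Z_n=z$ is accepted with probability $\min(1,c/\|z\|)$. So
$$f_n=E_Q\,v'\psi(X-\mu-\rho v),\qquad \psi(z)=z\min(1,c/\|z\|).$$
The map $\psi$ is the projection onto a ball, and so satisfies $(z-y)'(\psi(z)-\psi(y))\ge0$. For fixed $v$, the drift is therefore non-increasing in $\rho$.

Since $1-c/t\le t/(4c)$ for $t>0$,
$$v'\psi(z)\le v'z+\frac{|v'z|\,\|z\|}{4c}.$$
Use this under $P$, and $v'\psi\le c$ under $H$. By (8) and the Cauchy–Schwarz inequality, $f_n\le(1-\varepsilon)\varphi(\rho)$, where
$$\varphi(\rho)=-\rho+\frac{\sqrt{(1+\rho^2)(r+\rho^2)}}{4c}+\gamma c.$$
At $\rho=\sqrt b$, the last two terms both equal $\sqrt b/2$. Hence
$$\varphi(\sqrt b)=0,\qquad\varphi'(\sqrt b)=-1+\frac12\Big(\frac b{1+b}+\frac b{r+b}\Big)<0.$$
So $\varphi$ is negative immediately to the right of $\sqrt b$. Together with the monotonicity of the drift, this verifies the hypothesis of Lemma 5.1 for all $n\ge2$.

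Finally, $\hat\mu_n$ is almost surely bounded, so the conditional acceptance probabilities stay bounded away from zero. Persistence follows from the conditional Borel–Cantelli lemma. ∎

**Corollary 5.1.** *Assume (A1)–(A3) with $\varepsilon>0$, and consider spherical rules with $a_n=1/n$.*

*(i) The smallest number that a rule can guarantee, for all $P$ and $H$, as an almost sure bound on $\limsup\|\Delta_n\|^2$ is $\sigma^2b(\gamma)$.*

*(ii) Among persistent rules, the infimum of the worst-case value of $\limsup E\|\Delta_n\|^2$ lies between $\sigma^2b(\tilde\gamma)$ and $\sigma^2b(\gamma)$. Uniformly in $r$ and $N$,*
$$b(\tilde\gamma)/b(\gamma)\ge(1+4\gamma)^{-2/(1-\gamma)}=1-O(\varepsilon).$$

*Proof.* Everything but the last inequality follows from Theorems 4.1 and 5.1. For $\beta\le b(\gamma)$ we have $\beta/(r+\beta)\le g(\beta)\le\gamma$, so
$$\frac{d\log g}{d\log\beta}=1-\frac\beta{2(1+\beta)}-\frac\beta{2(r+\beta)}\ge\frac{1-\gamma}2.$$
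Integrate from $b(\tilde\gamma)$ to $b(\gamma)$. ∎

### *Selection without knowledge of the scale*

Ref. (3) sought a threshold that does not involve the class parameters. The next rule, with $r=N$, uses only $N$, $\varepsilon$ and the data.

Put $k=\sqrt{(r+b)/(1+b)}$. Let $\tau_n$ be the largest positive root of
$$\frac1{n-1}\sum_{j<n}\min\Big(1,\frac{\|X_j-\hat\mu_{n-1}\|^2}{\tau^2}\Big)=\frac{\varepsilon(k+1)}4,\tag{10}$$
with $\tau_n=0$ if there is none.

**Theorem 5.2.** *Assume (A1)–(A3), $r>9$ and $0<\gamma<(r-9)/(3r-3)$. The spherical GGA with $a_n=1/n$, $\hat\mu_1=X_1$ and $\lambda_n=U_n\tau_n$ satisfies $\limsup\|\Delta_n\|^2\le\sigma^2b$ almost surely.*

*Proof.* Since $g((r-9)/8)=(r-9)/(3r-3)$, the hypothesis says that $b<(r-9)/8$, that is, $k>3$. From $g(b)=\gamma$ we also have
$$\gamma k=\frac b{1+b},\qquad\frac\gamma k=\frac b{r+b}.\tag{11}$$
By the Vapnik–Chervonenkis theorem,$^{(17)}$ the empirical frequencies of closed balls converge to their $Q$-probabilities, uniformly and almost surely. Every $o(1)$ below is controlled by this uniform deviation, and so does not depend on the position of $\hat\mu_{n-1}$.

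Suppose that $\rho\ge\sqrt b$. By (8) and the Cauchy–Schwarz inequality,
$$P(Z\ne0)\ge\rho^2/(1+\rho^2)\ge\gamma k.$$
So $Q(Z\ne0)\ge\varepsilon k>\varepsilon(k+1)/4$, and (10) has a positive root for large $n$.

The rejection probability is $\omega=\min(1,\|Z\|/\tau_n)$. Define $x\in[0,1]$ and $y\ge0$ by
$$E_H\omega^2=x^2,\qquad E_P\omega^2=\gamma k\,y^2.$$
Since $\omega^2=\int_0^1\mathbf 1\{\|Z\|>\tau_n\sqrt t\}\,dt$, equation (10) gives $E_Q\omega^2=\varepsilon(k+1)/4+o(1)$. Equivalently,
$$k\big(y^2-\tfrac14\big)=\tfrac14-x^2+o(1).$$
Because $k>3$, this keeps $y$ bounded away from zero. Because $k(y+\frac12)\ge\frac32\ge x+\frac12$, it also gives $|y-\frac12|\le|x-\frac12|+o(1)$. Thus $x(1-x)\le y(1-y)+o(1)$, and
$$y+\frac{x(1-x)}y\le1+o(1).\tag{12}$$

The two parts of the drift satisfy
$$E_P(1-\omega)v'Z\le-\rho+y\sqrt{\gamma k(1+\rho^2)},$$
$$E_H(1-\omega)v'Z\le\tau_nE_H\,\omega(1-\omega)\le\tau_n\,x(1-x).$$
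Moreover $\tau_n^2\gamma k\,y^2\le E_P\|Z\|^2\le r+\rho^2$. Using (11), we obtain
$$\frac{f_n}{1-\varepsilon}\le-\rho+y\sqrt{\frac{b(1+\rho^2)}{1+b}}+\frac{x(1-x)}y\sqrt{\frac{b(r+\rho^2)}{r+b}}.$$
For $\rho^2\ge b$, the second square root is at most the first. By (12),
$$\frac{f_n}{1-\varepsilon}\le-\rho\Big[1-(1+o(1))\sqrt{\frac{1+\rho^{-2}}{1+b^{-1}}}\,\Big].$$
For $\rho\ge\rho_1>\sqrt b$, the bracket eventually exceeds a positive constant. Lemma 5.1 completes the proof. ∎

### *Attaining the finite-sample bound*

**Theorem 5.3.** *Assume (A1) and (A2), with $\varepsilon=0$, $r\ge64$ and $\|\hat\mu_0-\mu\|\le\sigma$. Let $0<\delta<1$, $K=\sqrt r$ and $L=\log(1/\delta)$, and suppose that*
$$\eta:=\Big(\frac rn+\frac{KL}{n\log K}\Big)^{1/2}\le1.$$
*The spherical GGA with constant threshold $\lambda=\sigma K/\eta$ and gains $a_t=1/(t+10n\eta)$ satisfies $\|\Delta_n\|\le20\sigma\eta$ with probability at least $1-\delta$.*

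*Proof.* Put $n_0=10n\eta$ and $S_t=(n_0+t)\Delta_t$. Then $S_t=S_{t-1}+\xi_t$, where $\xi_t=\Delta_{t-1}+W_tZ_t$. This increment equals $X_t-\mu$ if the sample is accepted, and $\Delta_{t-1}$ otherwise.

Stop at the first $t$ with $\|S_t\|>2n_0$. Up to that step $\|\Delta_{t-1}\|\le2$, and $h=S_{t-1}/(2n_0)$ has length at most $1$. Note that $\lambda\ge8$. With expectations taken conditionally on the past,
$$\|\xi_t\|\le\lambda+2\le\tfrac54\lambda,\qquad E(h'\xi_t)^2\le5,\qquad E\|\xi_t\|^2\le r+4,$$
$$Eh'\xi_t=-E(1-W_t)h'Z_t\le\frac{E|h'Z_t|\,\|Z_t\|}\lambda\le\frac{\sqrt{5(r+4)}}\lambda\le2.31\eta.$$
Consider
$$Y_t=\frac{\|S_t\|^2-\|S_{t-1}\|^2}{4n_0}=h'\xi_t+\frac{\|\xi_t\|^2}{4n_0}.$$
Since $n\eta^2\ge r$, we have $n_0\ge10K\lambda$. The last term is therefore at most $\|\xi_t\|/(32K)$, and its mean is at most $(r+4)/(40n\eta)\le0.03\eta$. Hence
$$|Y_t|\le2\lambda,\qquad EY_t\le2.4\eta,\qquad EY_t^2\le6.$$
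Take $\theta=(\log K)/(4\lambda)$. From $e^z\le1+z+\frac12z^2e^{|z|}$ and $(\log K)/\sqrt K\le2/e$, we get
$$Ee^{\theta Y_t}\le1+2.4\theta\eta+3\theta^2\sqrt K\le e^{3\theta\eta}.$$
By the maximal inequality, with probability at least $1-\delta$ every stopped partial sum of $Y_1,\ldots,Y_n$ is at most
$$3n\eta+L/\theta\le7n\eta.$$
Since $\|S_0\|\le n_0$, stopping would require a partial sum above $3n_0/4=7.5n\eta$. On this event, then, $\|\Delta_n\|\le2n_0/n=20\eta$. ∎

*Remarks*

(1) Let $r\ge64$ and $125A^2\sqrt r\log r\le L\le n/\sqrt r$. For correctly labeled samples and spherical rules started within $\sigma$ of the mean, Theorems 4.2 and 5.3 show that the best squared error at confidence $1-\delta$ has exact order
$$\frac{\sigma^2\sqrt r\,\log(1/\delta)}{n\log r}.$$
This improves the confidence term in (1) by a factor of order $\log r$. No adaptive clipping level in (2) improves it further.

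(2) In the setting of Theorem 5.1, every deterministic threshold sequence that is bounded, or tends to infinity, has infinite worst-case error. Let $P$ and $H$ be point masses at $0$ and $z$, with $\|z\|$ large. With bounded thresholds, the estimate stays at $z$ whenever $X_1=z$. With diverging thresholds, such as those of Ref. (3), all samples are eventually accepted and the estimate tends to $\varepsilon z$.

## 6. NUMERICAL VALUES AND IMPLEMENTATION

Table 1 evaluates (3) with $r=N$. In each entry, the second number is the exact almost sure limit for spherical rules. The two numbers together enclose the least worst-case limiting mean squared error of persistent spherical rules.

Table 1. Values of $b(\tilde\gamma)$ and $b(\gamma)$

| $N$ | $\varepsilon=0.01$ | $\varepsilon=0.05$ |
|---|---|---|
| 1 | 0.0098, 0.0102 | 0.045, 0.056 |
| 2 | 0.0139, 0.0144 | 0.064, 0.079 |
| 10 | 0.0312, 0.0325 | 0.148, 0.183 |
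| 100 | 0.102, 0.106 | 0.541, 0.686 |
| 1000 | 0.358, 0.375 | 2.62, 3.56 |

For example, with $N=100$ and $\varepsilon=0.05$, rule (9) is $\lambda_n=7.87\sigma/U_n$. It needs one random number and $O(N)$ operations per sample. If $\sigma$ is unknown, one solves (10) with right-hand side $0.109$, at the cost of storing the earlier samples.

## 7. CONCLUSION

For spherical zones, gains $1/n$ and classes constrained only by their second moments, the best almost sure guarantee is $\sigma^2b(\gamma)$ in every dimension and for every mislabeling rate below one half. Given $\sigma$ and $\varepsilon$, a threshold drawn without looking at the data attains it. Further improvement within (2) must therefore come from the shape of the zone.

For $\kappa>1$ we have proved only lower bounds, and learned metrics of unbounded axis ratio are not covered. The least favorable classes are discrete, so smaller errors may be possible when the classes are known to be normal.

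## SUMMARY

A class can be arranged so that every sphere around the current estimate that admits one of its remote samples also admits mislabeled samples cancelling their effect. This traps the GGA, with positive probability, for every threshold rule. The resulting squared error can be made arbitrarily close to $\sigma^2b$, where $(1-\varepsilon)^2b^2=\varepsilon^2(1+b)(N+b)$. The random threshold (9) guarantees this value for all classes with dispersion at most $\sigma^2I$, provided the wrong samples have finite second moments. Under the conditions of Theorem 5.2, the scale can be selected from the data with no loss in the almost sure guarantee.

## APPENDIX

### *Proof of Lemma 4.1*

If $V_{n-1}=1$ there is nothing to prove. Otherwise $x=\hat\mu_{n-1}$ has $\|x^+\|<s$. Since $x$ is a convex combination of $0$ and earlier samples, $x\ge d$. Thus $x_0=x-x^+$ lies in $\mathcal I$.

The box $\mathcal I$ has diameter $\|d\|$. Also $\|y-x_0\|\ge\|y\|$ for $y\ge0$, because $x_0\le0$. Hence
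$$\|y-x\|\le\|d\|+s\quad(y\in\mathcal I),\qquad\|y-x\|\ge R-s\quad(y\in\mathcal O).$$
Let $\nu^2$ be the least eigenvalue of $B_n$, and put $w^*=w_n(\nu(R-s))$. By (4) and the bound on the axis ratio, $W_n\ge w^*$ when $X_n\in\mathcal I$, and $W_n\le w^*$ when $X_n\in\mathcal O$.

The function $G(w)=w(1-a_nw)$ is non-negative and non-decreasing on $[0,1]$, since $a_n\le1/2$. As $X_n\le0$ on $\mathcal I$ and $X_n\ge0$ on $\mathcal O$, we have $(G(W_n)-G(w^*))X_n\le0$. Therefore
$$E(G(W_n)X_n\mid\mathcal F_{n-1})\le G(w^*)\,EX_n\le0.\tag{13}$$

Let $z=(Mx)^+$, so that $\|z\|^2=V_{n-1}$. Coordinatewise,
$$M\hat\mu_n\le(1-a_nW_n)z+a_nW_nMX_n.$$
The norm of the positive part of the left side is at most the norm of the right side. Squaring gives
$$V_n\le(1-a_nW_n)V_{n-1}+2a_nG(W_n)\,z'MX_n+a_n^2\|MX_n\|^2.$$
The row $z'M$ is non-negative, so by (13) the middle term has non-positive conditional mean. This proves (5). ∎

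### *Proof of Lemma 4.2*

Let $p=\beta/(1+\beta)$ and $\alpha=(1+\beta)/\sqrt\beta$. Let $\vartheta=(r-1)/(N-1)$, with $\vartheta=0$ if $N=1$. With $e_i$ the coordinate vectors, put
$$x_i=\alpha u+\sqrt{\vartheta/p}\,\big(\sqrt N\,e_i-u\big),\qquad i=1,\ldots,N.$$
Give mass $p/N$ to each $x_i$ and mass $1-p$ to the origin. Since $p\alpha^2=1+\beta\ge\vartheta$, every $x_i$ is non-negative.

The vectors $\sqrt N\,e_i-u$ are orthogonal to $u$, sum to zero and have squared length $N-1$. The average of their outer products is $I-uu'$. The mean is therefore $p\alpha u=\sqrt\beta\,u$, and the dispersion matrix is
$$(p\alpha^2-\beta)uu'+\vartheta(I-uu')=uu'+\vartheta(I-uu').$$
This matrix is at most $I$, has trace $r$, and equals $I$ when $r=N$. Finally,
$$\|x_i\|^2=\frac{r+\beta}p=\frac{\beta}{g(\beta)^2}.\qquad∎$$

### *Proof of Lemma 5.1*

Let $D_n=(\|\Delta_n\|-\rho_1)^+$, the distance from $\hat\mu_n$ to the ball of radius $\rho_1$ about $\mu$. Comparing $\hat\mu_n$ with the point of this ball nearest to $\hat\mu_{n-1}$ gives
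$$E(D_n^2\mid\mathcal G_{n-1})\le D_{n-1}^2+2a_nD_{n-1}f_n+a_n^2E(\|Z_n\|^2\mid\mathcal G_{n-1}).\tag{14}$$
By (A2) and (A3), the last conditional expectation is at most $C(1+D_{n-1}^2)$ for a constant $C$. By hypothesis, $D_{n-1}f_n\le-mD_{n-1}$ for all but finitely many $n$.

The Robbins–Siegmund theorem now shows that $D_n$ converges and $\sum a_nD_{n-1}<\infty$, almost surely. Hence $D_n\to0$. Letting $\rho_1$ decrease to $\sqrt b$ along a sequence proves the first assertion.

Under the stronger hypothesis, the middle term of (14) is never positive. Since $\sum a_n^2<\infty$, the sequence $ED_n^2$ is bounded, and so $C'=\sup_nE\|Z_n\|^2<\infty$. For every $\rho_1>\sqrt b$ and $n>j$, (14) then gives
$$ED_n^2\le ED_j^2+C'/j.$$
Choosing first $j$ and then $\rho_1$ large makes $\sup_nED_n^2$ arbitrarily small. Thus $\|\Delta_n\|^2$ is uniformly integrable, and the second assertion follows from the first. ∎
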